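# EXISTENCE AND NONEXISTENCE OF FIXED POINTS FOR GENERALIZED HYBRID MAPPINGS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We first prove that a generalized hybrid self-mapping of a nonempty weakly compact convex set has a fixed point whenever the Banach space has Szlenk index at most $\omega$. This covers all superreflexive spaces and all equivalent norms on $c_0$. We then construct a separable reflexive space of Szlenk index $\omega^2$, the next possible value, in which a continuous $(2,1)$-generalized hybrid self-mapping of a nonempty bounded closed convex set has no fixed point.

2020 *Mathematics Subject Classification.* Primary 47H10; Secondary 47H09, 46B03, 46B70.

*Key words and phrases.* Generalized hybrid mapping, nonspreading mapping, fixed point, reflexive space, superreflexive space, Szlenk index.

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Banach space $E$, and write $F(T)$ for the fixed point set of a mapping $T:C\to C$. Given $\alpha,\beta\in\mathbb R$, one calls $T$ *$(\alpha,\beta)$-generalized hybrid* if
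$$\alpha\|Tx-Ty\|^2+(1-\alpha)\|x-Ty\|^2\le\beta\|Tx-y\|^2+(1-\beta)\|x-y\|^2\tag{1.1}$$
for all $x,y\in C$. The pair $(1,0)$ gives the nonexpansive mappings, and $(\frac32,\frac12)$ gives the hybrid mappings. The pair $(2,1)$ gives
$$2\|Tx-Ty\|^2\le\|Tx-y\|^2+\|x-Ty\|^2.\tag{1.2}$$
We call a mapping satisfying (1.2) *metrically nonspreading*. In a Hilbert space these are the nonspreading mappings of Kohsaka and Takahashi [15].

Kocourek, Takahashi and Yao [14] introduced (1.1) in Hilbert spaces. There, Hojo and Takahashi [9] proved convergence theorems of Baillon's and Halpern's types for such mappings, assuming $F(T)\ne\emptyset$. The basic existence result is due to [14] in Hilbert spaces and to Hsu, Takahashi and Yao [10] in the following form; see also [2].

**Theorem 1.1.** *Suppose that $E$ is uniformly convex and $T:C\to C$ is generalized hybrid. Then $F(T)\neq\emptyset$ if and only if some orbit of $T$ is bounded.*

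Results for related classes use other properties of the given norm, such as normal structure [17] or the Opial property [20]. More is known for nonexpansive mappings. Weak compactness of $C$ alone is not sufficient, by Alspach's example [1], but Maurey [18] proved the following.

**Theorem 1.2.** *If $C$ is a weakly compact convex subset of $c_0$ with its usual norm, then every nonexpansive $T:C\to C$ has a fixed point.*

The reflexive case is the main result of a recent preprint of OpenAI [19].

**Theorem 1.3.** *If $E$ is reflexive and $C$ is bounded, then every nonexpansive $T:C\to C$ has a fixed point.*

The results of [9], [10] and [14] suggest that generalized hybrid mappings have the same fixed point theory as nonexpansive ones. In particular, one may ask whether Theorem 1.3 holds for them.

In this paper we show that it does not, and we find the exact threshold in terms of the Szlenk index $\operatorname{Sz}(E)$. Theorem 3.1 gives a fixed point, for all $\alpha$ and $\beta$, when $C$ is weakly compact and $\operatorname{Sz}(E)\le\omega$. Consequently, Theorems 1.1 and 1.2 remain true under every equivalent norm. To our knowledge, the statement for renormings of $c_0$ is new even for nonexpansive mappings. Theorem 4.1 gives a continuous, metrically nonspreading mapping without fixed points on a bounded closed convex subset of a separable reflexive space with $\operatorname{Sz}(E)=\omega^2$. Neither proof uses Theorem 1.3.

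## 2 Preliminaries

All spaces are real, and $B_E$ is the closed unit ball of $E$. For a weak\* compact set $B\subset E^*$ and $\varepsilon>0$, put
$$s_\varepsilon(B)=\{f\in B:\operatorname{diam}(B\cap V)>\varepsilon\text{ for every weak* neighborhood }V\text{ of }f\}.$$
This set is weak\* compact. The iterates $s^\xi_\varepsilon(B)$ are defined for all ordinals $\xi$, with intersections at limit ordinals. Let $\operatorname{Sz}(E,\varepsilon)$ be the least $\xi$ such that $s_\varepsilon^\xi(B_{E^*})=\emptyset$, or $\infty$ if there is none. The *Szlenk index* is $\operatorname{Sz}(E)=\sup_{\varepsilon>0}\operatorname{Sz}(E,\varepsilon)$. By compactness, $\operatorname{Sz}(E)\le\omega$ means that every $\operatorname{Sz}(E,\varepsilon)$ is finite. We use three standard facts; see [16].

- (S1) The Szlenk index is an isomorphic invariant, and it does not increase on passing to a closed subspace.
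- (S2) If $\operatorname{Sz}(E)\neq\infty$, then $\operatorname{Sz}(E)$ is a power of $\omega$.
- (S3) Superreflexive spaces and $c_0$ have Szlenk index at most $\omega$.

The first lemma contains all that the proof of Theorem 3.1 needs from (1.1). For asymptotic regularity under (1.2), compare [20].

**Lemma 2.1.** *Let $K$ be a nonempty bounded closed convex subset of a Banach space and let $T:K\to K$ be generalized hybrid. Put $F_\varepsilon=\{z\in K:\|z-Tz\|\le\varepsilon\}$.*

(i) *There is $\kappa\geq0$ such that $\|z-Ty\|^2\le\|z-y\|^2+\kappa\|z-Tz\|$ for all $y,z\in K$.*

(ii) *For every $\varepsilon>0$ there is $\delta>0$ with the following property: for each $y\in K$, some $w\in F_\varepsilon$ satisfies*
$$\|w-z\|\le\|y-z\|+\varepsilon\quad\text{for all }z\in F_\delta.$$

*Proof.* Let $R=\operatorname{diam}K$. Inequality (1.1) can be written as
$$\|z-Ty\|^2+\alpha\big(\|Tz-Ty\|^2-\|z-Ty\|^2\big)\le\|z-y\|^2+\beta\big(\|Tz-y\|^2-\|z-y\|^2\big).\tag{2.1}$$
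This gives (i) with $\kappa=2R(|\alpha|+|\beta|)$.

For (ii), put $c=\alpha+\beta-1$. Adding (1.1) to the same inequality with $x$ and $y$ interchanged, we get
$$2\alpha\|Tx-Ty\|^2\le c\big(\|Tx-y\|^2+\|x-Ty\|^2\big)+2(\alpha-c)\|x-y\|^2.\tag{2.2}$$

Suppose that $c>0$. We claim that there is $N$ such that, for each $y\in K$, one of the points $T^iy$ with $0\le i<N$ lies in $F_\varepsilon$. Otherwise, choose a counterexample $y_N$ for each $N$, and define
$$\Delta(k)=\lim_N\frac1N\sum_{i=0}^{N-1}\|T^iy_N-T^{i+k}y_N\|^2\qquad(k\geq0),$$
with the limit taken along a free ultrafilter. Averaging (2.2) gives $2\Delta(k)\le\Delta(k-1)+\Delta(k+1)$ for $k\ge1$. Since $\Delta(0)=0$ and $\Delta(1)\ge\varepsilon^2$, we get $\Delta(k)\ge k\varepsilon^2$. This contradicts $\Delta(k)\le R^2$ and proves the claim. Take $w=T^iy\in F_\varepsilon$ with $i<N$. By (i), $\|w-z\|^2\le\|y-z\|^2+N\kappa\delta$ for $z\in F_\delta$, so any $\delta>0$ with $N\kappa\delta\le\varepsilon^2$ works.

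Suppose next that $c\le0$. Then $T$ is nonexpansive, as the following cases show.

- If $c<0$, then (2.2) with $x=y$ gives $T=I$.
- If $c=0$ and $\alpha>0$, then (2.2) is nonexpansiveness.
- If $c=\alpha=0$, then (1.1) reads $\|x-Ty\|\le\|Tx-y\|$. Taking $y=Tx$ gives $T^2=I$, and replacing $x$ by $Tx$ gives nonexpansiveness.
- If $c=0$ and $\alpha<0$, then (2.2) gives $\|Tx-Ty\|\ge\|x-y\|$. Also, (1.1) with $y=Tx$ gives
$$(1-\alpha)\|x-T^2x\|^2\le|\alpha|\big(\|Tx-T^2x\|^2-\|x-Tx\|^2\big).$$
Thus $\|T^nx-T^{n+2}x\|^2$ is both nondecreasing and summable. Hence $T^2=I$, and $T$ is an isometry.

Choose $\lambda\in(0,1)$ with $\lambda R\le\varepsilon$. The contraction principle gives $w\in K$ with $w=\lambda y+(1-\lambda)Tw$. Then $w\in F_\varepsilon$, and for $z\in F_\delta$,
$$\|w-z\|\le\lambda\|y-z\|+(1-\lambda)(\|w-z\|+\delta).$$
So $\delta=\lambda\varepsilon$ works. □

For Section 4 we need the interpolation form of the factorization theorem of Davis, Figiel, Johnson and Pełczyński [5]. Let $A:X\to L$ be a linear operator between Banach spaces with $\|A\|\le1$. For a sequence $\mu=(\mu_n)_{n\in\mathbb Z}$ in $X$, put
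$$a(\mu)^2=\sum_n4^{-n}\|\mu_n\|^2,\qquad b(\mu)^2=\sum_n4^n\|A\mu_n\|^2,\qquad N(\mu)=a(\mu)^2+b(\mu)^2.$$
If $N(\mu)<\infty$, then $\|A\mu_n\|\le2^{-|n|}N(\mu)^{1/2}$, so $Q\mu=\sum_nA\mu_n$ exists in $L$. Let $Z$ be the space of these sums, with
$$\|f\|_Z=\inf\{N(\mu)^{1/2}:Q\mu=f\}.$$
This is the real interpolation space $(AX,L)_{1/2,2}$, where $AX$ has the quotient norm. Shifting the index $n$ shows that
$$\|Q\mu\|_Z\le\inf_{j\in\mathbb Z}\big(2^{-j}a(\mu)+2^jb(\mu)\big)\le3\sqrt{a(\mu)b(\mu)}.\tag{2.3}$$

**Lemma 2.2** (Beauzamy [3])**.** *If $A$ is weakly compact, then $Z$ is a reflexive Banach space.*

The next lemma adds control of the Szlenk index. For general estimates of this kind, see [4].

**Lemma 2.3.** *Let $L$ be a Banach space, $G$ a Hilbert space and $P:G\to L$ a bounded linear operator. Let $\Gamma$ be a locally compact Hausdorff space and let $h:\Gamma\to B_L$ satisfy the following conditions.*

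(a) *$\phi\circ h\in C_0(\Gamma)$ for every $\phi\in L^*$.*

(b) *On each compact $\Gamma'\subset\Gamma$, the mapping $h$ is a uniform norm limit of mappings $P\circ g$, where $g:\Gamma'\to G$ is weakly continuous.*

*Then there is a reflexive Banach space $Z\subset L$ such that $h(\Gamma)\subset B_Z\subset B_L$ and $\operatorname{Sz}(Z^*)\le\omega^2$.*

*Proof.* By (a), $h(\Gamma)\cup\{0\}$ is weakly compact. By Krein's theorem, so is its closed absolutely convex hull. Hence the weak integral $A\sigma=\int h\,d\sigma$ defines a weakly compact operator from $X=C_0(\Gamma)^*$ into $L$. It is weak\*-to-weak continuous and $\|A\|\le1$. Let $Z$ be the reflexive space of Lemma 2.2.

For $t\le1$ put $K_t=\{\mu:N(\mu)\le t\}$. This set is compact in the product of the weak\* topologies. The series defining $Q$ converges uniformly on $K_1$, and the weak topologies of $Z$ and $L$ agree on the weakly compact set $B_Z$. So $Q$ maps $K_1$ continuously into $B_Z$ with its weak topology. Its image is compact and contains the open unit ball, so it equals $B_Z$.

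Fix $\varepsilon>0$. For closed $F\subset K_1$, let $F'$ consist of the points of $F$ all of whose relative neighborhoods have $Q$-images of $Z$-diameter greater than $\varepsilon$. Then
$$s_{2\varepsilon}(QF)\subset Q(F').\tag{2.4}$$
Indeed, a point $f$ of the left side is the weak limit of a net $Q\mu^i$ with $\mu^i\in F$ and $\|Q\mu^i-f\|_Z>\varepsilon$. Any cluster point of $(\mu^i)$ belongs to $F'$ and is mapped to $f$.

Choose $\delta\in(0,1)$ with $3(6\delta)^{1/2}+3(10\sqrt\delta)^{1/2}\le\varepsilon$. Writing $K_t^{(i)}$ for the successive derived sets, we shall prove
$$\bigcap_{i<\omega}K_t^{(i)}\subset K_{t-\delta}.\tag{2.5}$$

Let $\mu\in K_t$ and $N(\mu)>t-\delta$. Given $k\in\mathbb N$ and a compactly supported continuous $\chi:\Gamma\to[0,1]$, put $(\Pi\nu)_n=\chi\nu_n$ for $|n|\le k$, and $(\Pi\nu)_n=0$ otherwise. We can choose $k$ and $\chi$ so that $\mu$ belongs to
$$V=\{\nu\in K_t:a(\Pi\nu)^2+b(\nu)^2>t-\delta\}.$$
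By lower semicontinuity, $V$ is open in $K_t$. Since $a(\nu)^2\ge a(\Pi\nu)^2+a(\nu-\Pi\nu)^2$, we have $a(\nu-\Pi\nu)\le\sqrt\delta$ on $V$.

Use (b) on the support of $\chi$, and put
$$\Lambda\nu=\Big(2^n\|P\|\int\chi g\,d\nu_n\Big)_{|n|\le k}\in G^{2k+1}.$$
This mapping is linear, and it is bounded and weakly continuous on $K_1$. If $P\circ g$ is sufficiently close to $h$, then $b(\Pi\lambda)\le\delta+\|\Lambda\lambda\|$ for all $\lambda\in K_1-K_1$. Thus, if $\lambda\in V-V$ and $\|\Lambda\lambda\|\le2\delta$, then
$$a(\Pi\lambda)\le2,\quad b(\Pi\lambda)\le3\delta,\quad a(\lambda-\Pi\lambda)\le2\sqrt\delta,\quad b(\lambda-\Pi\lambda)\le5.$$
By (2.3) and the choice of $\delta$,
$$\lambda\in V-V,\ \|\Lambda\lambda\|\le2\delta\quad\Longrightarrow\quad\|Q\lambda\|_Z\le\varepsilon.\tag{2.6}$$

As long as $V_i=V\cap K_t^{(i)}$ is nonempty, let $c_i=\sup_{\nu\in V_i}\|\Lambda\nu\|^2$. Suppose that $\nu\in V_i$ and $\|\Lambda\nu\|^2>c_i-\delta^2$. For all $\nu'\in V_i$ sufficiently near $\nu$,
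$$\|\Lambda\nu'-\Lambda\nu\|^2\le c_i-2\langle\Lambda\nu',\Lambda\nu\rangle+\|\Lambda\nu\|^2<\delta^2.$$
By (2.6), $\nu\notin V_{i+1}$. So $c_{i+1}\le c_i-\delta^2$, and $V_i$ is empty for large $i$. This proves (2.5).

From (2.4), (2.5) and compactness we get $s_{2\varepsilon}^\omega(QK_t)\subset QK_{t-\delta}$. Hence $s_{2\varepsilon}^{\omega\cdot j}(B_Z)=\emptyset$ for $j>1/\delta$, and $\operatorname{Sz}(Z^*)\le\omega^2$. Finally, $\|h(\gamma)\|_Z\le\sqrt2$ for all $\gamma$. The equivalent norm $\max\{\|f\|_Z/\sqrt2,\|f\|_L\}$ therefore gives the required inclusions, and the index is unchanged by (S1). □

## 3 Existence Theorem

In this section we use minimal invariant sets, following Goebel [8] and Karlovitz [12], and intermediate approximate fixed points, following Maurey [18]. Related arguments under conditions on the given norm or its dual appear in [6] and [7]. Our additional step is to place the intermediate point very near one end. The estimate can then be repeated through every finite Szlenk derivation.

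**Theorem 3.1.** *Let $E$ be a Banach space with $\operatorname{Sz}(E)\le\omega$ and let $C$ be a nonempty weakly compact convex subset of $E$. Then every generalized hybrid mapping $T:C\to C$ has a fixed point.*

*Proof.* By Zorn's lemma, $C$ contains a minimal nonempty closed convex $T$-invariant set $K$. Suppose that $K$ is not a singleton. The sets $F_\varepsilon\subset K$ of Lemma 2.1 are nonempty by part (ii) of that lemma.

Let $\{z_n\}\subset K$ satisfy $\|z_n-Tz_n\|\to0$. The function $\varphi(x)=\limsup_n\|z_n-x\|$ is convex and continuous, and $\varphi(Tx)\le\varphi(x)$ by Lemma 2.1(i). Its sublevel sets in $K$ are invariant, so $\varphi$ is constant on $K$ by minimality.

For $x\in K$, the least value of $\varphi(x)$ over all such sequences is
$$r=\sup_{\varepsilon>0}\operatorname{dist}(x,F_\varepsilon).$$
Thus $r$ does not depend on $x$. Take a sequence $\{e_n\}$ attaining this least value. Each of its subsequences attains it too, so $\|e_n-x\|\to r$ for all $x\in K$. In particular, $r>0$. After passing to a subsequence, translating and rescaling, we may assume that
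$$e_n\rightharpoonup0\in K,\qquad\|e_n-Te_n\|\to0,\qquad\|e_n-x\|\to r=1\quad(x\in K).\tag{3.1}$$

Call a weak\* compact set $B\subset B_{E^*}$ *large* if for every $\eta>0$ there is $\varepsilon>0$ such that each $z\in F_\varepsilon$ satisfies $f(z)\ge1-\eta$ for some $f\in B$. A large set is nonempty. Since $\sup_\varepsilon\operatorname{dist}(0,F_\varepsilon)=1$, the ball $B_{E^*}$ is large.

We claim that $s_{1/2}(B)$ is large whenever $B$ is large. Fix $t\in(0,1)$ and put $\eta=t/10$. Choose $\varepsilon\le\eta$ from the largeness of $B$, and then choose $\delta$ from Lemma 2.1(ii). Let $z\in F_\delta$. Applying that lemma to
$$y_n=(1-t)z+te_n,$$
we obtain points $w_n\in F_\varepsilon$. Since $e_n\in F_\delta$ for large $n$, (3.1) gives
$$\limsup_n\|w_n-z\|\le t+\eta,\qquad\limsup_n\|w_n-e_n\|\le1-t+\eta.\tag{3.2}$$

Choose $f_n\in B$ with $f_n(w_n)\ge1-\eta$. Let $f\in B$ be the weak\* limit of $\{f_n\}$ along a free ultrafilter $\mathcal U$. The first inequality of (3.2) yields
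$$f(z)\ge1-t-2\eta\geq 1-2t.\tag{3.3}$$
Since $f(e_n)\to0$, the second yields $\lim_{\mathcal U}f(w_n)\le1-t+\eta$. Also $\lim_{\mathcal U}(f_n-f)(z)=0$. Therefore
$$\lim_{\mathcal U}(f_n-f)(w_n-z)\ge t-2\eta.$$
Using (3.2) again, we get
$$\lim_{\mathcal U}\|f_n-f\|\ge\frac{t-2\eta}{t+\eta}=\frac8{11}>\frac12.$$
So $f\in s_{1/2}(B)$. Since $t\in(0,1)$ and $z\in F_\delta$ were arbitrary, (3.3) proves the claim.

By induction, $s_{1/2}^k(B_{E^*})\ne\emptyset$ for every $k\in\mathbb N$. This contradicts $\operatorname{Sz}(E)\le\omega$. Hence $K$ consists of one point, which is fixed by $T$. □

From Theorem 3.1 we deduce the following extensions of Theorems 1.1 and 1.2.

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a superreflexive Banach space and let $T:C\to C$ be generalized hybrid. Then $F(T)\ne\emptyset$ if and only if $\{T^nx\}$ is bounded for some $x\in C$.*

*Proof.* Necessity is clear. Suppose that $\{T^nx\}$ is bounded, and put
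$$\varphi(y)=\limsup_n\frac1n\sum_{k=0}^{n-1}\|T^kx-y\|^2.$$
As in the mean convergence argument of [9], sum (2.1) over $z=T^kx$. The terms containing $\alpha$ and $\beta$ telescope, and we get $\varphi(Ty)\le\varphi(y)$. Thus $\{y\in C:\varphi(y)\le\varphi(x)\}$ is nonempty, bounded, closed, convex and invariant. It is weakly compact, so Theorem 3.1 applies by (S3). □

**Theorem 3.3.** *Let $E$ be isomorphic to a closed subspace of $c_0$. Then every generalized hybrid self-mapping, and in particular every nonexpansive self-mapping, of a nonempty weakly compact convex subset of $E$ has a fixed point.*

*Proof.* By (S1) and (S3), $\operatorname{Sz}(E)\le\omega$. □

## 4 Nonexistence Theorem

In this section we build a counterexample from the positive part of the Hilbert sphere. The idea of enlarging small distances, so that distance functions form a weakly compact family and factor through a reflexive space, comes from Kalton's work on stable metric spaces [11]. Nonspreading inequalities written with cosines were studied by Kimura and Kohsaka [13]. We enlarge distances only below the scale on which the mapping moves points, where (1.2) has room to spare.

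**Theorem 4.1.** *There exist a separable reflexive Banach space $E$ with $\operatorname{Sz}(E)=\omega^2$, a nonempty bounded closed convex set $C\subset E$ and a continuous mapping $T:C\to C$ such that $F(T)=\emptyset$ and*
$$2\|Tx-Ty\|^2\le\|Tx-y\|^2+\|x-Ty\|^2\quad\text{for all }x,y\in C.$$

*Proof.* We divide the proof into five steps.

*Step 1. The positive sphere.* Denote Hilbert norms by $|\cdot|$, and order $\ell^2=\ell^2(\mathbb Z)$ coordinatewise. Put
$$\Omega=\{v\ge0:|v|\le1\},\qquad\Sigma=\{p\ge0:|p|=1\}.$$
On $\Sigma$ we use the angular metric $d(p,q)=\arccos\langle p,q\rangle$, for which $|p-q|\le d(p,q)\le\pi/2$. We give $\Omega$ the weak topology, in which it is compact. The set $\Sigma$ is dense in $\Omega$: replace the $n$th coordinate of $v$ by $(v_n^2+1-|v|^2)^{1/2}$ and let $n\to\infty$.

Let $U$ be the bilateral shift and put $J=(I+U)/2$. Since $U$ is unitary,
$$2\langle Jv,Jw\rangle=\langle Jv,w\rangle+\langle v,Jw\rangle.\tag{4.1}$$
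Since $U$ fixes only $0$, we have $|Jv|<1$ for $v\in\Omega$. Define
$$\eta(v)=|(Jv-v)^+|=\sup_{q\in\Omega}\langle Jv-v,q\rangle\qquad(v\in\Omega).$$
This function is weakly lower semicontinuous, $1$-Lipschitz for $|\cdot|$, and at most $1$. If $\eta(v)=0$, then $0\le Uv\le v$, so $Uv=v$ and $v=0$. Thus $\eta>0$ on $\Omega\setminus\{0\}$.

For $p,q\in\Sigma$, put
$$m(p,q)=\tfrac12\min\{\eta(p),\eta(q)\},\qquad\rho(p,q)=\max\Big\{d(p,q),\sqrt{m(p,q)\,d(p,q)}\Big\}.$$
We shall not need a triangle inequality for $\rho$.

*Step 2. A weakly compact family of functions.* Let $L$ be the Banach space of functions $f:\Sigma\to\mathbb R$ for which
$$\|f\|_L=\max\Big\{\frac12\sup_r|f(r)|,\ \sup_{r\ne r'}\frac{|f(r)-f(r')|}{\rho(r,r')}\Big\}<\infty.$$
Its elements are $d$-continuous. For $v\in\Omega$, put
$$h_v(r)=\arcsin\langle r,v\rangle.$$
If $p\in\Sigma$, then $h_p=\pi/2-d(\cdot,p)$. By density, every $h_v$ is $1$-Lipschitz for $d$, so $h_v\in B_L$.

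Write $\arcsin s=\sum_{j\ge1}a_js^j$, where $a_j\ge0$ and $\sum_ja_j=\pi/2$. Let $G$ be the Hilbert sum of the spaces $\ell^2(\mathbb Z^j)$, $j\ge1$, and define $P:G\to L$ by
$$(P\xi)(r)=\sum_{j\ge1}4^{-j}\langle\xi_j,r^{\otimes j}\rangle.$$
Since $|r^{\otimes j}-r'^{\otimes j}|\le j\,d(r,r')$, we have $\|P\|\le1$. Put
$$g_k(v)=(4a_1v,\dots,4^ka_kv^{\otimes k},0,\dots),\qquad\tau_k(s)=\sum_{j>k}a_js^j,\qquad R_{k,v}(r)=\tau_k(\langle r,v\rangle).$$
Then $g_k:\Omega\to G$ is bounded and weakly continuous, and
$$h_v=Pg_k(v)+R_{k,v}.\tag{4.2}$$

On $[0,1)$ we have $0\le\tau_k'\le\arcsin'$. Hence
$$|R_{k,v}(r)-R_{k,v}(r')|\le\min\{\tau_k(1),d(r,r')\}.\tag{4.3}$$
For $0<c\le1$, let
$$\varepsilon_k(c)=\max\Big\{\frac{\tau_k(1)}c,\ \sqrt{\frac{2\tau_k(1)}c},\ \tau_k'\Big(1-\frac{c^2}2\Big)\Big\}.$$
This tends to $0$ as $k\to\infty$, and it bounds $\sup|R_{k,v}|$. Moreover,
$$|R_{k,v}(r)-R_{k,v}(r')|\le\varepsilon_k(c)\rho(r,r')\tag{4.4}$$
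in each of the following cases:

- (A) $d(r,r')\ge c$;
- (B) $\eta(r)\ge c$ and $\eta(r')\ge c$;
- (C) $|r-v|\ge c$ and $|r'-v|\ge c$.

Cases (A) and (B) follow from (4.3); in (B), bound the minimum by the geometric mean. In case (C), both $\langle r,v\rangle$ and $\langle r',v\rangle$ are at most $1-c^2/2$, and the mean value theorem applies.

Suppose that $\eta(v)\ge3c$. If (A) and (B) fail, then $\eta(r),\eta(r')<2c$, so (C) holds. Thus
$$\eta(v)\ge3c\quad\Longrightarrow\quad\|R_{k,v}\|_L\le\varepsilon_k(c).\tag{4.5}$$

Suppose next that $p_1,\dots,p_N\in\Sigma$ satisfy $|p_i-p_j|\ge3c$ for $i\ne j$. If (A) fails for a pair $r,r'$, then (C) holds for all but at most one of the points $v=p_i$. By (4.3) and (4.4),
$$\Big\|\frac1N\sum_{i=1}^NR_{k,p_i}\Big\|_L\le\varepsilon_k(c)+\frac1N.\tag{4.6}$$

We now show that $\{h_p:p\in\Sigma\}$ is relatively weakly compact in $L$. Every sequence in $\Sigma$ has a subsequence $\{p_n\}$ which is either norm convergent or uniformly separated. In the first case $\inf_n\eta(p_n)>0$. By (4.5) in the first case and (4.6) in the second, there is $c\in(0,1]$ such that
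$$\limsup_n\phi(R_{k,p_n})\le\varepsilon_k(c)\quad\text{for all }k\text{ and all }\phi\in B_{L^*}.$$
Take weak\* limits in $L^{**}$ along a free ultrafilter. The limit of $R_{k,p_n}$ has norm at most $\varepsilon_k(c)$. The limit of $Pg_k(p_n)$ lies in $L$, because $G$ is reflexive. By (4.2), the limit of $h_{p_n}$ is within $\varepsilon_k(c)$ of $L$ for every $k$, so it belongs to $L$. Eberlein's theorem now gives relative weak compactness.

On a weakly compact subset of $L$, the weak topology is that of pointwise convergence. Since $\Sigma$ is dense in $\Omega$, all the $h_v$ lie in the weak closure of $\{h_p:p\in\Sigma\}$. Therefore $v\mapsto h_v$ is weakly continuous from $\Omega$ into $L$.

*Step 3. The space $E$ and the set $C$.* Let $\Gamma$ be the disjoint union of $\Omega\setminus\{0\}$ and $B_G$, both with their weak topologies. Define $h:\Gamma\to B_L$ by $v\mapsto h_v$ on the first part and by $\xi\mapsto P\xi$ on the second.

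Condition (a) of Lemma 2.3 follows from Step 2 and $h_0=0$. By lower semicontinuity, $\eta$ has a positive lower bound on each compact subset of $\Omega\setminus\{0\}$. So (4.2) and (4.5) give condition (b). We obtain a reflexive space $Z$ such that
$$\{h_p:p\in\Sigma\}\cup P(B_G)\subset B_Z\subset B_L.$$
Put $E=Z^*$. Then $E$ is reflexive and $\operatorname{Sz}(E)\le\omega^2$.

For $p\in\Sigma$, let $\hat p\in E$ be evaluation at $p$. Since $B_Z\subset B_L$,
$$\|\hat p\|\le2,\qquad\|\hat p-\hat q\|\le\rho(p,q).\tag{4.7}$$
Evaluations at a countable $d$-dense subset of $\Sigma$ separate the points of $Z=E^*$, so $E$ is separable.

Let $C$ be the closed convex hull of $\{\hat p:p\in\Sigma\}$. For $x\in C$ and $q\in\Sigma$, put
$$D(x,q)=\frac\pi2-x(h_q)=(\hat q-x)(h_q).$$
If $x=\sum_i\lambda_i\hat r_i$ is a finite convex combination, then $D(x,q)=\sum_i\lambda_id(r_i,q)$. By continuity, and because $h_q\in B_Z$, all $x\in C$ satisfy
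$$0\le D(x,q)\le\frac\pi2,\qquad|D(x,p)-D(x,q)|\le d(p,q),\qquad D(x,q)\le\|x-\hat q\|.\tag{4.8}$$

*Step 4. A continuous substitute for the barycenter.* We construct a norm continuous mapping $b:C\to\ell^2$ such that
$$b(x)\ge0,\qquad|Jb(x)|<1,\qquad\langle b(x),q\rangle\ge\cos D(x,q)\quad(q\in\Sigma).\tag{4.9}$$

The shortest arc between two points of $\Sigma$ lies in $\Sigma$. Parametrize it by arclength as $r(s)$, and fix $q\in\Sigma$. Then $u(s)=\langle r(s),q\rangle=\theta\cos(s-s_0)\ge0$ for some $s_0$ and some $\theta\in[0,1]$. If $\theta<1$, then
$$(\arcsin u)''=-\frac{(1-\theta^2)u}{(1-u^2)^{3/2}}\le0.$$
Concavity for $\theta=1$ follows by taking a limit. Thus every $d(\cdot,q)$ is convex along the arc.

By induction on the number of terms, each finite convex combination $x=\sum_i\lambda_i\hat r_i$ admits $b_x\in\Sigma$ with $d(b_x,q)\le D(x,q)$ for all $q\in\Sigma$. Taking weak limits, we find for every $x\in C$ a point $b_x\in\Omega$ such that
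$$\langle b_x,q\rangle\ge\cos D(x,q)\quad(q\in\Sigma).\tag{4.10}$$

It remains to obtain continuity. The operator $P:G\to Z$ is bounded. Its adjoint gives bounded linear operators $M_j:E\to\ell^2(\mathbb Z^j)$ with $M_j\hat r=r^{\otimes j}$. For $x\in C$ we have $|M_jx|\le1$ and
$$x(h_q)=\sum_ja_j\langle M_jx,q^{\otimes j}\rangle.\tag{4.11}$$
Indeed, this holds for finite convex combinations, and the series converges uniformly on $C$.

For $\xi\in\ell^2(\mathbb Z^j)$, let $[\xi]\in\ell^2$ be the vector whose $i$th coordinate is the norm of the slice $\xi(i,\cdot)$. The mapping $\xi\mapsto[\xi]$ is nonexpansive and preserves norms. The Cauchy–Schwarz inequality gives
$$|\langle\xi,q^{\otimes j}\rangle|\le\langle[\xi],q\rangle\quad(q\in\Sigma).\tag{4.12}$$
For $x,y\in C$, put
$$\tilde b_x(y)=b_x+\sum_ja_j[M_j(y-x)].$$
This is nonnegative and continuous in $y$, and $\tilde b_x(x)=b_x$. By (4.10)–(4.12),
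$$\langle\tilde b_x(y),q\rangle\ge\cos D(x,q)+|D(y,q)-D(x,q)|\ge\cos D(y,q).$$
Since $|Jb_x|<1$, the open sets $O_x=\{y\in C:|J\tilde b_x(y)|<1\}$ cover $C$. Take a locally finite partition of unity $\{\psi_x\}$ subordinate to this cover, and put
$$b(y)=\sum_x\psi_x(y)\tilde b_x(y).$$
Each condition in (4.9) is convex in the value of $b$, so (4.9) holds.

*Step 5. The mapping.* For $x\in C$, let $v=Jb(x)$. Define $t(x)\in\Sigma$ by replacing the coordinate $v_0$ of $v$ with $(v_0^2+1-|v|^2)^{1/2}$. Then $t$ is norm continuous and $t(x)\ge Jb(x)$. Put
$$Tx=\widehat{t(x)}.$$
By (4.7), $T:C\to C$ is continuous.

We first show that $T$ moves every point. Let $p=t(x)$. For $q\in\Sigma$, (4.8) and (4.9) give
$$\langle b(x),q\rangle\ge\cos\big(d(p,q)+D(x,p)\big)\ge\langle p,q\rangle-D(x,p).$$
Apply this to $q$ and to $U^*q$, and average. Since $p\ge Jb(x)$, we get
$$\langle Jp-p,q\rangle\le\langle Jp-Jb(x),q\rangle\le D(x,p).$$
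Taking the supremum over $q$ yields
$$0<\eta(t(x))\le D(x,t(x))\le\|x-Tx\|.\tag{4.13}$$
Thus $F(T)=\emptyset$.

Now let $x,y\in C$, and write
$$p=t(x)=Jb(x)+u,\qquad q=t(y)=Jb(y)+u',$$
where $u,u'\ge0$. Using (4.1), the inequality $2Jv\ge v$ for $v\ge0$, and (4.9), we obtain
$$\begin{aligned}
2\cos d(p,q)&=2\langle Jb(x),Jb(y)\rangle+\langle u,2Jb(y)\rangle+\langle2Jb(x),u'\rangle+2\langle u,u'\rangle\\
&\ge\langle p,b(y)\rangle+\langle b(x),q\rangle\\
&\ge\cos D(y,p)+\cos D(x,q).
\end{aligned}$$
The function $s\mapsto\cos\sqrt s$ is convex and strictly decreasing on $[0,\pi^2/4]$. Therefore
$$2d(p,q)^2\le D(y,p)^2+D(x,q)^2.\tag{4.14}$$

We claim that (4.14) also holds with $\rho$ in place of $d$. If $d(p,q)\ge m(p,q)$, then $\rho(p,q)=d(p,q)$. Otherwise $\rho(p,q)\le m(p,q)$, while (4.8) and (4.13) give
$$D(x,q)\ge D(x,p)-d(p,q)\ge\eta(p)-m(p,q)\ge m(p,q).$$
Likewise $D(y,p)\ge m(p,q)$, and the claim follows. By (4.7) and (4.8),
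$$2\|Tx-Ty\|^2\le2\rho(p,q)^2\le D(y,p)^2+D(x,q)^2\le\|Tx-y\|^2+\|x-Ty\|^2.$$

Finally, $C$ is weakly compact and $F(T)=\emptyset$, so Theorem 3.1 gives $\operatorname{Sz}(E)>\omega$. By (S2), $\operatorname{Sz}(E)=\omega^2$. □

According to Theorem 1.3, every nonexpansive self-mapping of this same set $C$ has a fixed point. Combining our two main theorems, we also obtain the exact threshold for the class of generalized hybrid mappings.

**Theorem 4.2.** *For an ordinal $\xi\geq 1$, the following are equivalent.*

(i) *In every Banach space $E$ with $\operatorname{Sz}(E)\le\xi$, every generalized hybrid self-mapping of a nonempty weakly compact convex set has a fixed point.*

(ii) *In every separable reflexive space $E$ with $\operatorname{Sz}(E)\le\xi$, every continuous, metrically nonspreading self-mapping of a nonempty bounded closed convex set has a fixed point.*

(iii) *$\xi<\omega^2$.*

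*Proof.* Statement (ii) is a special case of (i), and it implies (iii) by Theorem 4.1. If $\operatorname{Sz}(E)\le\xi<\omega^2$, then $\operatorname{Sz}(E)\le\omega$ by (S2). So (iii) implies (i) by Theorem 3.1. □

**Remark.** Theorem 3.1 holds for every pair $(\alpha,\beta)$, whereas Theorem 4.1 concerns the pair $(2,1)$. Our arguments leave open whether a hybrid self-mapping, with $(\alpha,\beta)=(\frac32,\frac12)$, of a nonempty bounded closed convex subset of an arbitrary reflexive space must have a fixed point.

## References

[1] D. E. Alspach, *A fixed point free nonexpansive map*, Proc. Amer. Math. Soc. **82** (1981), 423–424.

[2] K. Aoyama and F. Kohsaka, *Fixed point theorem for α-nonexpansive mappings in Banach spaces*, Nonlinear Anal. **74** (2011), 4387–4391.

[3] B. Beauzamy, *Espaces d'interpolation réels: topologie et géométrie*, Lecture Notes in Math. **666**, Springer, Berlin, 1978.

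[4] P. A. H. Brooker, *Asplund operators and the Szlenk index*, J. Operator Theory **68** (2012), 405–442.

[5] W. J. Davis, T. Figiel, W. B. Johnson and A. Pełczyński, *Factoring weakly compact operators*, J. Funct. Anal. **17** (1974), 311–327.

[6] P. N. Dowling, B. Randrianantoanina and B. Turett, *The fixed point property via dual space properties*, J. Funct. Anal. **255** (2008), 768–775.

[7] J. García-Falset, *The fixed point property in Banach spaces with the NUS-property*, J. Math. Anal. Appl. **215** (1997), 532–542.

[8] K. Goebel, *On the structure of minimal invariant sets for nonexpansive mappings*, Ann. Univ. Mariae Curie-Skłodowska Sect. A **29** (1975), 73–77.

[9] M. Hojo and W. Takahashi, *Weak and strong convergence theorems for generalized hybrid mappings in Hilbert spaces*, Sci. Math. Jpn. Online **e-2009**, 593–602.

[10] M.-H. Hsu, W. Takahashi and J.-C. Yao, *Generalized hybrid mappings in Hilbert spaces and Banach spaces*, Taiwanese J. Math. **16** (2012), 129–149.

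[11] N. J. Kalton, *Coarse and uniform embeddings into reflexive spaces*, Q. J. Math. **58** (2007), 393–414.

[12] L. A. Karlovitz, *Existence of fixed points of nonexpansive mappings in a space without normal structure*, Pacific J. Math. **66** (1976), 153–159.

[13] Y. Kimura and F. Kohsaka, *Spherical nonspreadingness of resolvents of convex functions in geodesic spaces*, J. Fixed Point Theory Appl. **18** (2016), 93–115.

[14] P. Kocourek, W. Takahashi and J.-C. Yao, *Fixed point theorems and weak convergence theorems for generalized hybrid mappings in Hilbert spaces*, Taiwanese J. Math. **14** (2010), 2497–2511.

[15] F. Kohsaka and W. Takahashi, *Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces*, Arch. Math. (Basel) **91** (2008), 166–177.

[16] G. Lancien, *A survey on the Szlenk index and some of its applications*, RACSAM Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat. **100** (2006), 209–235.

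[17] E. Llorens-Fuster and E. Moreno-Gálvez, *The fixed point theory for some generalized nonexpansive mappings*, Abstr. Appl. Anal. **2011**, Art. ID 435686.

[18] B. Maurey, *Points fixes des contractions de certains faiblement compacts de $L^1$*, Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. VIII, École Polytechnique, Palaiseau, 1981.

[19] OpenAI, *Fixed points of nonexpansive maps in reflexive Banach spaces*, preprint, September 2026, github.com/openai/math.

[20] T. Suzuki, *Fixed point theorems for a new nonlinear mapping similar to a nonspreading mapping*, Fixed Point Theory Appl. **2014**, 2014:47.
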